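# Treatment Effect Summaries via Fewer Samples than Covariates: An Iterated-Logarithm Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linear model of the treatment effect on $d$ covariates takes order $d/\epsilon^2$ experimental units. Many studies, however, report only one number computed from such fits. We determine what that number costs. Consider any analysis that alternates $L$ full-population regressions with bounded Lipschitz operations on individual units, and then takes an average. For arbitrary known covariates and bounded potential outcomes in a sufficiently large population, the worst-case sample complexity at accuracy $\epsilon$ is
$$\Theta\!\left(\frac{d}{\epsilon^2\log^{(L)}d}\right)\qquad(d\to\infty),$$
where $\log^{(L)}$ is the $L$-fold logarithm. A uniform sample attains this rate, and no adaptive design improves it. In contrast, estimating the welfare of the best linear treatment rule requires order $d/\epsilon^2$ units. We also extend the upper bound to network interference.

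## 1. Introduction

Covariates are often on record for a whole population, while only a few of its members can be enrolled in a trial. Addanki et al. (2022) and Ghadiri et al. (2023) use leverage scores to fit treatment effects on $d$ covariates from order $d\log d$ units. Zhang et al. (2025) remove the logarithm with the sampler of Chen & Price (2019).

Zhang et al. also state a lower bound linear in $d$ for the average treatment effect (ATE) in a Gaussian model (their Theorem 5.1). Its Fano argument concerns recovering the whole effect function. With bounded outcomes, the ATE itself needs only $O(1/\epsilon^2)$ units. This leaves a basic question: *which scalar causal quantities really need as many units as there are covariates?*

The question matters for two reasons. First, quantities such as the gain from targeting are defined through regression fits, and one would like to know them before paying for the fits. Second, analyses often feed one fit into the next. With $o(d)$ units even the first fit is dominated by noise, so it is unclear whether anything computed downstream can be estimated.

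We show that it can, and that the cost is governed by the number of successive regressions. Our contributions are as follows:

- We construct the **V**irtual **R**eplicate **E**stimator (`VRE`). It evaluates any analysis with $L$ rounds of regression from $O(d/(\epsilon^2\log^{(L)}d))$ units, with no model for covariates or outcomes.
- We prove a matching lower bound for every $L$ against all outcome-adaptive designs. We also exhibit a natural scalar for which no saving is possible.
- We extend `VRE` to network interference, under a condition on the conflict degree whose order is necessary.

Section 2 reviews the literature and Section 3 sets up the problem. Section 4 presents the estimator. Sections 5 and 6 treat lower bounds and interference, and Section 7 concludes. All proofs are in the appendices.

## 2. Literature review

**Active sampling in experimental design.** The works above combine subsampling with the Gram–Schmidt walk of Harshaw et al. (2024). Gao et al. (2026) prove a $\sqrt{d/m}$ lower bound for learning a linear effect function from $m$ adaptively chosen units. These results concern the ATE or the entire effect function.

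**Estimation with fewer samples than parameters.** Kong & Valiant (2018) estimate explained variance from $o(d)$ samples. Kong et al. (2020) and Lee et al. (2023) estimate optimal policy values from $\tilde O(\sqrt d)$ samples under linear rewards and Gaussian or sub-Gaussian covariates. Chen et al. (2024) use moments for functionals of generalized linear models in proportional dimension.

A gain of one logarithm is familiar for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011; Valiant & Valiant, 2011). Our case $L=1$ is of that kind and serves as the base of an induction. The contribution is the exact hierarchy for $L\ge2$, for which we know of no published counterpart.

**Bias correction and signed random walks.** Removing bias by extrapolating simulated noise goes back to Cook & Stefanski (1994); see also Koltchinskii & Zhilova (2021). Our Lemma 4.5 combines this idea with Chebyshev acceleration, the operator analysis of expander walks (Ajtai et al., 1987), and signed weights as in Braverman et al. (2018).

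**Query lower bounds.** Alternating Hadamard transforms with coordinatewise operations is borrowed from Forrelation (Aaronson & Ambainis, 2015). Hiding a lattice offset with a band-limited density is the principle of Widrow's quantization theorem (Widrow & Kollár, 2008). Theorem 5.3 adapts the parity instances of Bogdanov et al. (2002).

## 3. Framework and notation

There are $n$ units with known covariates $X\in\mathbb R^{n\times d}$ and fixed potential outcomes $Y_i(0),Y_i(1)\in[-1,1]$. The individual effects are $t_i=Y_i(1)-Y_i(0)$, and $P$ is the orthogonal projection onto the columns of $X$.

We write $|\cdot|$ for the Euclidean norm. For a finite array $f=(f_i)$, $\|f\|$ is the root mean square of $|f_i|$. The $L$-fold iterates of $\log$ and $\exp$ are $\log^{(L)}$ and $\exp^{(L)}$.

**Assumption 3.1.** (SUTVA) Enrolling unit $i$ in arm $z$ reveals $Y_i(z)$. Each unit is enrolled at most once.

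A design may be randomized, and may choose units and arms using $X$ and all earlier outcomes.

**Definition 3.2.** (Analysis of depth $L$) Fix $k,K\ge1$. For $0\le l\le L$, let $\phi^l_{i,z}(y,\cdot):\mathbb R^{kl}\to\mathbb R^k$ be known maps that are bounded by $K$ and $K$-Lipschitz for every $y$. The maps $\phi^L_{i,z}$ are real-valued. Define
$$u_i^l=\sum_{z\in\{0,1\}}\phi^l_{i,z}\big(Y_i(z),h_i^1,\dots,h_i^l\big),\qquad h^{l+1}=Pu^l,\qquad \theta=\frac1n\sum_{i=1}^n u_i^L .$$

Thus $\theta$ is what the analyst would report with complete data. For example:

- The ATE has depth 0.
- The welfare of a rule whose treatment probability is a Lipschitz function of the fitted effect $(Pt)_i$ has depth 1.
- Fitting each arm, regressing the clipped squared residuals, and averaging a bounded Lipschitz function of the fitted variances has depth 2. Such calculations arise in planning a Neyman allocation.
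- A bounded Lipschitz summary of $L$ projected gradient steps for a logistic or Huber fit has depth $L$.

**Definition 3.3.** (Sample complexity) $m_L^*(n,d,\epsilon)$ is the least $m$ with the following property. For every $X$ and every analysis of depth $L$, some design with at most $m$ units and some estimator satisfy $\mathbb P(|\hat\theta-\theta|\le\epsilon)\ge3/4$ for all potential outcomes.

Our question is how $m_L^*$ grows with $d$. Positive constants $c,C$ may change from line to line and depend only on $L,k,K$.

## 4. Method

The estimator is built in two steps. (i) Using covariates alone, we replace the population by a shortlist of size proportional to $d$. (ii) We enroll a vanishing fraction of the shortlist and pass very noisy, nearly unbiased estimates through the analysis. The final average removes their noise.

### 4.1. Theoretical results on noisy fits

**Lemma 4.1** (compression). *Let $d\le N\le n$. Draw a uniform $N$-subset $S$ of the units and independent fair coins $Z_i$. There is a symmetric $N\times N$ matrix $A$, computed from $X$ and $S$, with $\|A\|_{\rm op}\le1$ and rank at most $d$, such that the following holds. For $i\in S$, put $\varphi_i^l=2\phi^l_{i,Z_i}(Y_i(Z_i),\cdot)$ and*
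$$\tilde u_i^l=\varphi_i^l(\tilde h_i^1,\dots,\tilde h_i^l),\qquad \tilde h^{l+1}=A\tilde u^l,\qquad \tilde\theta=\frac1N\sum_{i\in S}\tilde u_i^L .$$
*Then $\mathbb E|\tilde\theta-\theta|\le C(d/N)^{1/4}$.*

For the rest of this subsection, fix $S$ and the coins. Enrolling $i$ in arm $Z_i$ reveals all the maps $\varphi_i^l$.

**Definition 4.2.** (Probe) Give the units of $S$ i.i.d. seeds $\xi_i$ from a finite set in which some values are *marked*. A *probe* is an array $U(\xi)=(U_i(\xi))_{i\in S}$ that can be computed by enrolling the units with marked seeds. It has *rate* $p$ if a seed is marked with probability at most $p$. It has *modulus* $M$ if
$$\|U(\xi)-U(\xi')\|\le M\sqrt{s/N}$$
whenever $\xi$ and $\xi'$ differ in $s$ places.

Multiplying by $A$ preserves rate and modulus. Stacking probes with independent seeds adds them.

**Lemma 4.3** (averaging). *A probe of modulus $M$ satisfies $\mathbb E\|U-\mathbb EU\|^2\le M^2$. If it is real-valued, its average $\bar U$ satisfies $\mathbb E|\bar U-\mathbb E\bar U|\le4MN^{-1/4}$.*

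The modulus may therefore be a small power of $d$. The difficulty is to apply a nonlinear map without creating bias.

Say that a trigonometric polynomial $g(x)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot x}$ has *size* $\Gamma\ge1$ if $\sum|c_\omega|\le\Gamma$ and all $|\omega|\le\Gamma$. In the next two lemmas, each $g_i$ has real components, has size $\Gamma$, and becomes known when $i$ is enrolled. We take $0<p\le1/3$ and $0<\delta<1$.

**Lemma 4.4** (first round). *Suppose every frequency of $g_i$ satisfies $4K^2|\omega|^2\sum_jA_{ij}^2\le v$. There is a probe $V$ of rate $2p$ and modulus $C\Gamma^4e^{v/p}/(\delta p^3)$ such that $|\mathbb EV_i-g_i(\tilde h_i^1)|\le\delta$ for all $i$.*

This uses the fact that $\tilde h^1$ is a sum of separate contributions of the units. Later fits have no such structure.

**Lemma 4.5** (virtual replicates). *Let $U$ be any probe of rate $p$ and modulus $M\ge1$. There is a probe $V$ of rate $3p$ and modulus $p^{-1}\exp\big(C(M\Gamma^2/\delta)^8\big)$ such that*
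$$\big\|\big(\mathbb EV_i-g_i(\mathbb EU_i)\big)_i\big\|\le\delta .$$

Averaging many independent copies of $U$ would remove the bias, but would exhaust the budget. We instead perturb the seeds so slowly that each is redrawn only once on average. A signed combination of these strongly dependent copies has nearly the same expectation as independent copies. The price is one exponential in the modulus.

### 4.2. Finite-sample bound for analyses of depth $L$

---
**Algorithm 1** `VRE` estimator

**Require:** $X$, the maps $\phi$, and $\epsilon$.

1. Draw $S$ and the coins with $N\asymp d/\epsilon^4$, and compute $A$.
2. Choose $p$ with $pN\asymp d/(\epsilon^2\log^{(L)}d)$. Let $g_i^l$ be the trigonometric approximation of $\varphi_i^l$ from Appendix D.
3. Define $V_i^0=\chi_i\tilde u_i^0/p$ with $\chi_i\sim{\rm Bernoulli}(p)$, and define $V^1$ by Lemma 4.4.
4. For $l=2,\dots,L$, define $V^l$ by applying Lemma 4.5 to $(AV^0,\dots,AV^{l-1})$.
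5. Draw the seeds of $V^L$. If more than $10\cdot4^LpN$ are marked, return 0. Otherwise enroll the marked units.

**Ensure:** $\hat\theta=N^{-1}\sum_{i\in S}V_i^L$.

---

**Theorem 4.6** (upper bound). *Let $L\ge1$, $\epsilon\in(0,1)$, $d\ge d_0(\epsilon,L,k,K)$ and $n\ge Cd/\epsilon^4$. Algorithm 1 achieves*
$$m_L^*(n,d,\epsilon)\le\frac{Cd}{\epsilon^2\log^{(L)}d}.$$

Given their number, the enrolled units form a uniform sample with fair-coin assignments. The covariates enter only through the estimator.

| Target | Worst-case number of units | Source |
|---|---|---|
| ATE (depth 0) | $\Theta(1/\epsilon^2)$ | classical |
| Depth 1 | $\Theta(d/(\epsilon^2\log d))$ | Theorems 4.6, 5.1 |
| Depth 2 | $\Theta(d/(\epsilon^2\log\log d))$ | Theorems 4.6, 5.1 |
| **Depth $L$** | $\Theta(d/(\epsilon^2\log^{(L)}d))$ | Theorems 4.6, 5.1 |
| Welfare of the best linear rule | $\Theta(d/\epsilon^2)$ | Theorem 5.3 |

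*Table 1.* Sample complexity at additive accuracy $\epsilon$, for large $d$ and a large population.

## 5. Additional discussion: lower bound

The exponential loss per round in Lemma 4.5 might look like an artifact. One might also expect active selection to beat a uniform sample. The next theorem rules out both possibilities in the worst case.

**Theorem 5.1** (lower bound). *Let $L\ge1$, $\epsilon\le c$, $d\ge d_0(L)$ and $n\ge Cd/\epsilon^2$. Already for $k=K=1$,*
$$m_L^*(n,d,\epsilon)\ge\frac{cd}{\epsilon^2\log^{(L)}d}.$$

*Remark* 5.2. The proof stores a signal in the fractional parts of a random vector, mixes the coordinates by a Hadamard transform, and repeats this $L$ times. Each regression, followed by a triangle wave, undoes one layer. Each layer also reduces the influence of a coordinate on the likelihood from $\lambda$ to about $e^{-c/\lambda}$. At a suitable budget of order $d/(\epsilon^2\log^{(L)}d)$, the influences after $L$ layers sum to $o(1)$.

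Some scalars do need order $d$ units. Let
$$W^*=\max_\beta\frac1n\sum_i t_i\mathbf 1\{X_i^\top\beta>0\}$$
be the welfare gain of the best linear treatment rule. Standard uniform convergence estimates it from $O(d/\epsilon^2)$ units (cf. Kitagawa & Tetenov, 2018).

**Theorem 5.3.** *Let $\epsilon\le c$, $d\ge C$ and $n\ge Cd/\epsilon^2$. For some $X$, every design that estimates $W^*$ within $\epsilon$ with probability $3/4$ for all outcomes needs at least $cd/\epsilon^2$ units.*

## 6. Additional discussion: SUTVA assumption

Now let a unit's outcome depend arbitrarily on the treatments in its closed neighborhood in a known network. Following Kandiros et al. (2024), each unit has two target exposures, each prescribing the treatments on that neighborhood. Let $Y_i(0),Y_i(1)$ be the corresponding outcomes. The budget counts measured outcomes.

Two units *conflict* if a target exposure of one contradicts a target exposure of the other. Units that pairwise do not conflict can all be exposed as desired by one assignment. Let $\Delta$ be the average number of units with which a unit conflicts.

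**Proposition 6.1.** *If $n\ge C(1+\Delta)d/\epsilon^6$, Theorem 4.6 holds under interference. Conversely, for every integer $\Delta\ge C$ there is a network with $n=(1+\Delta)d$ on which some analysis of depth 1 cannot be estimated within $1/4$ with probability $3/4$ from one assignment, even if all outcomes are measured.*

At fixed accuracy, interference therefore leaves the rate unchanged until $\Delta$ is of order $n/d$.

## 7. Conclusion and Discussion

Every analysis of bounded depth can be evaluated with $o(d)$ units, and each further round of regression replaces the worst-case saving by its logarithm. These results locate a statistical limit. The threshold $d_0$ grows like a tower in $L$, so we make no claim of practical gains and report no experiments.

Two questions remain open. (i) What is the smallest population for which the upper bound holds? (ii) When effects are exactly linear and $n\gg d$, can active selection estimate their distribution from $d^{1-c}$ units, with $c$ independent of the accuracy? The instances in Theorem 5.1 have nonlinear effects and do not exclude this.

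# Supplementary Material

## A. The proof of Lemma 4.1

Write $P=OO^\top$, where $O$ has orthonormal columns and rows $o_i$. Put $\Lambda=\sqrt{N/d}$ and $\mathcal G=\{i:|o_i|^2\le\Lambda d/n\}$. At most $n/\Lambda$ units lie outside $\mathcal G$.

Let $B$ have rows $\sqrt{n/N}\,o_i\mathbf 1_{\mathcal G}(i)$ for $i\in S$, and define
$$G=B^\top B+\sum_{i\notin\mathcal G}o_io_i^\top,\qquad \psi(x)=\frac1{\max(1,x)},\qquad \Psi=\psi(G),\qquad A=B\Psi B^\top .$$
Then $\mathbb EG=I$ and $B^\top B\preceq G$. The scalar inequalities $x\psi\le1$, $x\psi^2\le1$ and $x(1-\psi)^2\le(x-1)^2$ give, for every $\beta$,
$$\|A\|_{\rm op}\le1,\qquad\|B\Psi\|_{\rm op}\le1,\qquad|B(I-\Psi)\beta|\le|(G-I)\beta|.\tag{1}$$
For fixed vectors $v_i$, simple random sampling satisfies
$$\mathbb E\Big|\frac nN\sum_{i\in S}v_i-\sum_{i\le n}v_i\Big|^2\le\frac nN\sum_{i\le n}|v_i|^2.\tag{2}$$

Toss coins for all $n$ units, and let $\hat u_i^l=\varphi_i^l(h_i^1,\dots,h_i^l)$, using the true fits. These are independent across $i$, are bounded by $2K$, and have mean $u_i^l$.

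Take corresponding columns $u,\hat u,h$ of $u^l,\hat u^l,h^{l+1}$. Put $\beta=O^\top u/\sqrt n$ and $\hat\beta=B^\top\hat u_S/\sqrt N$, so $|\beta|\le2K$. On $S$ we have $h\mathbf 1_{\mathcal G}=\sqrt NB\beta$. Hence, with norms taken on $S$, (1) gives
$$\|A\hat u-h\mathbf 1_{\mathcal G}\|=|B(\Psi\hat\beta-\beta)|\le|\hat\beta-\beta|+|(G-I)\beta|.$$

The mean of $\hat\beta$ is $O^\top(u\mathbf 1_{\mathcal G})/\sqrt n$, which is within $2K\Lambda^{-1/2}$ of $\beta$. By (2) and independence of the coins, its total variance is at most $8K^2d/N$. Also by (2), $\mathbb E|(G-I)\beta|^2\le(\Lambda d/N)|\beta|^2$. The last display therefore has expectation at most $C(d/N)^{1/4}$.

Let $e_l=\mathbb E\|\tilde h^l-h^l\mathbf 1_{\mathcal G}\|$. The Lipschitz bound on $\mathcal G$ and boundedness off $\mathcal G$ give
$$\mathbb E\|\tilde u^l-\hat u^l\|\le2K\sum_{j\le l}e_j+4K\Lambda^{-1/2},\qquad e_{l+1}\le\mathbb E\|\tilde u^l-\hat u^l\|+C(d/N)^{1/4}.$$
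By induction, $\mathbb E\|\tilde u^L-\hat u^L\|\le C(d/N)^{1/4}$. Finally, the average of $\hat u^L$ on $S$ has mean $\theta$ and variance at most $8K^2/N$. ∎

## B. The proofs of Lemmas 4.3 and 4.4

**Lemma 4.3.** The first claim is the Efron–Stein inequality.

For the second, let $\mu$ be a median of $\bar U$, and let $s(\xi)$ be the Hamming distance to $\{\bar U\le\mu\}$. Efron–Stein gives ${\rm Var}(s)\le N/2$. Since $\mathbb P(s=0)\ge1/2$, it follows that $\mathbb Es\le\sqrt N$. Hence
$$\mathbb E(\bar U-\mu)_+\le M\sqrt{\mathbb Es/N}\le MN^{-1/4}.$$
The lower tail is symmetric, and $\mathbb E|\bar U-\mathbb E\bar U|\le2\mathbb E|\bar U-\mu|$. ∎

**Lemma 4.4.** The seed of unit $j$ is a pair of independent Bernoulli$(p)$ variables $\chi_j,\chi_j'$. It is marked if either equals 1.

Put $w(b)=1+(e^{\mathrm ib}-1)/p$. Then
$$|w(b)|^2=1+(1-p)|e^{\mathrm ib}-1|^2/p^2\ge1.$$
Its continuous logarithm $\ell$, with $\ell(0)=0$, therefore has $|\ell''|\le2/p^2$. This gives
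$$|\ell(b)-\mathrm ib/p|\le b^2/p^2.\tag{3}$$

For a frequency $\omega$ of $g_i$, let $b_j=A_{ij}\,\omega\cdot\tilde u_j^0$ and $\zeta_{i,\omega}=\sum_j\chi_j\ell(b_j)$. By independence,
$$\mathbb Ee^{\zeta_{i,\omega}}=\prod_je^{\mathrm ib_j}=e^{\mathrm i\omega\cdot\tilde h_i^1},\qquad\mathbb E|e^{\zeta_{i,\omega}}|^2\le\prod_j(1+b_j^2/p)\le e^{v/p}.$$

Set $R=\Gamma e^{v/p}/\delta$ and $E_R(\zeta)=\exp(\min({\rm Re}\,\zeta,\log R)+\mathrm i\,{\rm Im}\,\zeta)$. This function is bounded by $R$, is $R$-Lipschitz, and is within $|e^\zeta|^2/R$ of $e^\zeta$. Define
$$V_i=\frac{\chi_i'}p\,{\rm Re}\sum_\omega c_{i,\omega}E_R(\zeta_{i,\omega}).$$
Its bias is at most $\Gamma e^{v/p}/R=\delta$.

Suppose $\chi$ changes by $x\in\{0,\pm1\}^S$. By (3), every $\zeta_{i,\omega}$ changes by at most
$$\frac\Gamma p\Big|\sum_jA_{ij}x_j\tilde u_j^0\Big|+\frac{4K^2\Gamma^2}{p^2}\sum_jA_{ij}^2|x_j|.$$
The matrix $(A_{ij}^2)$ has row and column sums at most 1, so it is a contraction. The displayed array thus has norm at most $C\Gamma^2\|x\|/p^2$. Changing $\chi_i'$ affects only $V_i$, by at most $\Gamma R/p$. The modulus is therefore at most $C\Gamma^3R/p^3$. ∎

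## C. The proof of Lemma 4.5

Set $J=\lceil(2M\Gamma^2/\delta)^2\rceil$, $r=J^3$ and $\alpha=J^{-4}$.

**The seeds.** Run a stationary chain $\xi^0,\dots,\xi^{Jr}$. At each step, every seed is independently redrawn with probability $\alpha$.

The new seed of unit $i$ consists of its trajectory and an independent $\chi_i\sim{\rm Bernoulli}(p)$. It is marked if $\chi_i=1$ or the trajectory contains a marked value. A trajectory involves $1+Jr\alpha=2$ draws on average, so the rate is $3p$.

**The weights.** The transition operator $\mathcal T$ is self-adjoint on $L^2$. It is a tensor product of operators with eigenvalues 1 and $1-\alpha$, so its spectrum on mean-zero functions lies in $[0,1-\alpha]$. With $\mathsf C_r$ the Chebyshev polynomial of degree $r$, let
$$Q(x)=\frac{\mathsf C_r\big(\frac{2x}{1-\alpha}-1\big)}{\mathsf C_r\big(\frac{1+\alpha}{1-\alpha}\big)}=\sum_{s=0}^rq_sx^s .$$
Then $Q(1)=1$, and the denominator is at least $\frac12\big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\big)^r\ge\frac12e^{2J}$. If $\Pi$ is the projection onto constants,
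$$\|Q(\mathcal T)\|_{\rm op}\le1,\qquad\|Q(\mathcal T)-\Pi\|_{\rm op}\le2e^{-2J}\le J^{-2}.\tag{4}$$
All roots of $Q$ are positive, so its coefficients alternate in sign. Thus $\sum|q_s|=|Q(-1)|\le\mathsf C_r(5)\le10^r$.

Define
$$W_i=\sum_{s_1,\dots,s_J=0}^rq_{s_1}\cdots q_{s_J}\;g_i\Big(\frac1J\sum_{j=1}^JU_i(\xi^{s_1+\dots+s_j})\Big),\qquad V_i=\frac{\chi_i}pW_i .$$

**The bias.** Fix $i$ and $\omega$. Let $f=e^{\mathrm i\omega\cdot U_i/J}$, and let $\mathcal M$ be multiplication by $f$, which is an isometry of $L^2$.

By the Markov property, the coefficient of $c_{i,\omega}$ in $\mathbb EW_i$ is $\mathbb E[(Q(\mathcal T)\mathcal M)^J\mathbf 1]$. Replace the factors $Q(\mathcal T)$ by $\Pi$ one at a time. By (4) this changes the value by at most $1/J$, and the result is $(\mathbb Ef)^J$.

Now $(\mathbb Ef)^J$ is the characteristic function of an average of $J$ independent copies of $U_i$. It is therefore within $\Gamma(\mathbb E|U_i-\mathbb EU_i|^2/J)^{1/2}$ of $e^{\mathrm i\omega\cdot\mathbb EU_i}$. Summing over $\omega$ and using Lemma 4.3, the bias has norm at most $\Gamma/J+\Gamma^2M/\sqrt J\le\delta$.

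**The modulus.** If the new seeds change in $s$ places, each array along the chain changes in at most $s$ places. Each $g_i$ is bounded by $\Gamma$ and is $\Gamma^2$-Lipschitz. So $W$ has modulus $10^{J^4}\Gamma^2M$ and entries bounded by $10^{J^4}\Gamma$. Hence $V$ has modulus $2\cdot10^{J^4}\Gamma^2M/p\le p^{-1}e^{CJ^4}$. ∎

## D. The proof of Theorem 4.6

**Approximation.** Let $\varphi$ be bounded by $2K$ and $2K$-Lipschitz on $\mathbb R^q$. Extend its restriction to $[-R,R]^q$ by reflections to a $4R$-periodic function. Convolve the result with $\Theta^q\kappa(\Theta\,\cdot)$, where $\kappa$ is a fixed Schwartz probability density with Fourier support in the unit ball.

This produces a $2K$-Lipschitz trigonometric polynomial $g$ with frequencies $|\omega|\le\Theta$ and $\sum|c_\omega|\le C(1+R\Theta)^q$. It satisfies
$$|g(x)-\varphi(x)|\le C/\Theta+C|x|/R.$$

Take $N=\lceil Cd/\epsilon^4\rceil$, so that $\mathbb E|\tilde\theta-\theta|\le\epsilon/50$. Condition on $S$ and the coins, and let $\delta=c\epsilon$. Put $a_i^2=\sum_jA_{ij}^2$, so that $\sum_ia_i^2\le d$.

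Approximate $\varphi_i^l$ by $g_i^l$ using $R=1/\delta$ and
$$1/\Theta=\delta\big(1+a_i\sqrt{N/d}\big)\quad(l=1),\qquad 1/\Theta=\delta\quad(l\ge2).$$
All these polynomials have a size $\Gamma$ independent of $d$. Since $\|\tilde h^j\|\le2K$,
$$\|g^l(\tilde h^1,\dots,\tilde h^l)-\tilde u^l\|\le C\delta.\tag{5}$$

Lemma 4.4 applies with $v=4K^2d/(\delta^2N)$, which stays between positive constants depending on $\epsilon$. Set $x=\log^{(L)}d$ and $p=20v/x$. Then $p\to0$ as $d\to\infty$.

**Rates and moduli.** We claim that, for large $d$ and $l\ge1$, the probe $V^l$ has rate $4^lp$ and modulus $(\exp^{(l)}x)^{1/10}$.

The probe $V^0$ has rate $p$ and modulus $2K/p$. The probe $V^1$ has rate $2p$ and modulus $O_\epsilon(x^3e^{x/20})$. Both moduli are at most $e^{x/10}$.

For $l\ge2$, the stacked probe $(AV^0,\dots,AV^{l-1})$ has rate $4^lp/3$ and modulus $L(\exp^{(l-1)}x)^{1/10}$. Lemma 4.5 then gives rate $4^lp$ and modulus
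$$p^{-1}\exp\Big(O_\epsilon\big((\exp^{(l-1)}x)^{4/5}\big)\Big)\le(\exp^{(l)}x)^{1/10}.$$
This proves the claim. In particular, $V^L$ has modulus $d^{1/10}$.

**Error.** Let $e_l=\|\mathbb EV^l-\tilde u^l\|$, so $e_0=0$. The two lemmas, (5), and the Lipschitz bound on $g_i^l$ give $e_l\le C\delta+2K\sum_{j<l}e_j$. Hence $e_L\le\epsilon/50$ for a suitable $c$.

Ignoring the cap in step 5, Lemma 4.3 gives, for large $d$,
$$\mathbb E|\hat\theta-\theta|\le2\epsilon/50+4d^{1/10}N^{-1/4}\le\epsilon/10 .$$
By Markov's inequality, the error exceeds $\epsilon$ with probability at most $1/10$. The cap is exceeded with probability at most $1/10$. The cap equals $800\cdot4^LK^2d/(\delta^2x)$, as required. ∎

## E. The proof of Theorem 5.1

### E.1. Hiding a lattice offset

Let $\rho$ be the convolution of the probability densities proportional to $(\sin(\pi x/6)/x)^6$ and $(1+|x|)^{-6}$. The first is entire and is at most $Ce^{\pi|y|}(1+|x|)^{-6}$ in modulus at $x+\mathrm iy$. Hence $\rho$ is even and entire, with
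$$\rho(x)\asymp(1+|x|)^{-6},\qquad|\rho(x+\mathrm iy)|\le Ce^{\pi|y|}\rho(x).$$

Call a positive function *$\lambda$-flat* if some constant multiple of it takes values in $[1-\lambda,1+\lambda]$.

**Lemma E.1.** *Let $F$ be entire, and positive and bounded on $\mathbb R$. Suppose $|F(x+\mathrm iy)|\le F(x)e^{\Lambda y^2}$ for $|y|\le y_0$, and $y_1=\min(y_0,\pi/(2\Lambda))\ge1$. Then $a\mapsto\sum_{x\in a+\mathbb Z}\rho(x)F(x)$ is $Ce^{-\pi y_1/2}$-flat.*

*Proof.* The $j$th Fourier coefficient of this continuous periodic function is $\int\rho Fe^{-2\pi\mathrm ijx}dx$. Shifting the contour by $y_1$ bounds its modulus by $Ce^{-2\pi|j|y_1+3\pi y_1/2}\int\rho F$. Sum over $j\ne0$. ∎

Apply the same contour shift to $\rho(x)$ and $x\rho(x)$, and let the shift tend to infinity. This shows that the weights $\rho(x)$, $x\in a+\mathbb Z$, form a probability distribution $\rho_a$ with mean zero. Its fourth moment is bounded uniformly in $a$.

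### E.2. The population

Let $D$ be the largest power of two not exceeding $d$. Let $b\in[\log^3D,2\log^3D]$ be a power of two. Index coordinates by $\mathbb F_2^{\log_2D}$, and let $(H_1)_{ij}=D^{-1/2}(-1)^{i\cdot j}$.

For large $D$, the indices can be partitioned into *cells* of size $B=b^{L-1}$ with two properties. Each nonzero index is the sum of

- at most two unordered pairs within any one cell, and
- at most $\kappa=6B+2\log_2D$ within-cell pairs in total.

To see this, take a uniformly random partition. The $D/2$ pairs with a given sum are disjoint. The first property therefore fails with probability at most $D^4(B/D)^5$. The second fails with probability at most $D\binom{D/2}{\kappa}(2B/D)^\kappa\le D(eB/\kappa)^\kappa\le1/D$.

Identify each cell with the grid $[b]^{L-1}$, with directions numbered $2,\dots,L$. For $l\ge2$, let $H_l$ apply the normalized $b\times b$ Walsh matrix along every line in direction $l$. All the $H_l$ are symmetric and orthogonal.

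Fix a small $\gamma_L$ depending only on $L$, and set $\gamma_{l-1}=\gamma_l^2$. Let $0<\eta\le\gamma_1$ and $r=\lceil(\eta\gamma_1)^{-2}\rceil$. For $s\in[1/4,3/4]$, define a prior as follows, with all $g$'s independent standard Gaussians.

1. The $a_j^L$ are i.i.d., equal to $1/4$ with probability $s$ and to 0 otherwise.
2. For $l=L,\dots,1$, draw $z_j^l\sim\rho_{a_j^l}$ independently. If $l\ge2$, let $a^{l-1}$ be $\gamma_lH_lz^l+\gamma_l^2g^l$, clipped entrywise to $[-1/4,1/4]$.
3. Let $y_{i,w}=\eta(H_1z^1)_i+g_{i,w}$ for $w\in[r]$.

The units are triples $(l,i,w)$ with $0\le l\le L$, and we call $l$ the *group*. The covariate vector of $(l,i,w)$ is row $i$ of $H_l\cdots H_1$, or of the identity when $l=0$. In group 0, $Y(1)={\rm sign}(y_{i,w})$. All other potential outcomes are zero.

Here $X^\top X=r(L+1)I$. If $u$ is supported on group $l-1$ and $\bar u\in\mathbb R^D$ is its average over $w$, then
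$$Pu=H_l\bar u/(L+1)\quad\text{on group }l.\tag{6}$$

For larger $n$, take as many identical copies of this population as fit, and fill the remainder with zero units. Copies reveal nothing new, and the estimand below is multiplied by a known factor in $[1/2,1]$.

### E.3. An analysis of depth $L$ recovers $s$

Let ${\rm tri}$ be the 1-periodic, 1-Lipschitz triangle wave equal to the identity on $[-1/4,1/4]$. Then ${\rm tri}(z^l)=a^l$. Define
$$a_i^0=\frac{\gamma_1}{\eta}\sqrt{\frac\pi2}\,\frac1r\sum_w{\rm sign}(y_{i,w}),\qquad\hat a^0=a^0,\qquad\hat a^l={\rm tri}(H_l\hat a^{l-1}/\gamma_l).$$

Given $a^l$, the entries of $z^l$ are independent and centered. So the entries of $H_lz^l$ have fourth moments bounded by an absolute constant. It follows that, for an absolute constant $C_0$,
$$\mathbb E\|a^{l-1}/\gamma_l-H_lz^l\|\le C_0\gamma_l .$$
Indeed, for $l\ge2$ the error at an entry $x$ is at most $\gamma_l|g|+4\gamma_lx^2$. For $l=1$ it has bias $O(\eta x^2)$ and standard deviation $O(1/(\eta\sqrt r))$.

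Thus $e_l=\mathbb E\|\hat a^l-a^l\|$ satisfies $e_l\le e_{l-1}/\gamma_l+C_0\gamma_l$, and so $e_l\le C_0l\gamma_l$. For small $\gamma_L$ and large $D$, the average of $\hat a^L$ is within $1/50$ of $s/4$ with probability at least $0.95$.

Put $\sigma_0=\sqrt{2/\pi}\,\eta/\gamma_1$ and $\sigma_l=\sigma_{l-1}\gamma_l/(L+1)$. Consider the analysis with $u^0=t$ in which $u^l=\sigma_l\,{\rm tri}(h^l/\sigma_l)$ on group $l$ and $u^l=0$ elsewhere. It has $k=K=1$. By (6) and induction, $u^l=\sigma_l\hat a^l$ on group $l$.

Under $s=1/4$ and $s=3/4$, therefore, $\theta$ falls with probability at least $0.95$ in two respective intervals at distance $c\eta$. Take $\eta=C\epsilon$. A successful estimator forces total variation distance at least $0.4$ between the two laws of the data. We show that this distance tends to zero.

### E.4. The likelihood barely depends on $s$

Let the budget be at most $\nu D/\eta^2$, where $\nu=c_0/\log^{(L)}D$ and $c_0$ is chosen below. Strengthen the experimenter by revealing $y_{i,w}$ instead of its sign, and fix the design's internal randomness.

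Fix a transcript, and let $m_i\le r$ count the values it reads with index $i$. Whatever the adaptive rule, the likelihood as a function of $z=z^1$ is proportional to
$$\exp(\zeta\cdot z-z^\top\mathcal Jz/2),\qquad\mathcal J=\eta^2H_1{\rm diag}(m_i)H_1,$$
for some vector $\zeta$. The entry $\mathcal J_{jj'}$ depends only on $j+j'$. Moreover,
$$\mathcal J_{jj}\le\nu,\qquad\sum_{j'}\mathcal J_{jj'}^2=\frac{\eta^4}D\sum_im_i^2\le\eta^2r\nu\le C\nu .$$

For a cell $T$, consider the squared Frobenius norm of the off-diagonal part of the block $\mathcal J_T$. By the two properties of the partition, each of these is at most $C\nu$, and their sum is at most $C\kappa\nu$. Consequently,
$$\mathcal J_T\preceq C\sqrt\nu\,I\ \text{ for every cell},\qquad\mathcal J_T\preceq2\nu I\ \text{ for all but }C\kappa/\nu\text{ cells}.\tag{7}$$

**Lemma E.2.** *There is $c_1=c_1(L)>0$ such that the following holds for small $\lambda_0>0$ and large $b$. Suppose $\mathcal J_T\preceq\lambda_0I$, and define*
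$$\lambda_l=\exp\big(-c_1\min(1/\lambda_{l-1},\sqrt b)\big).$$
*For $j\in T$ and any fixed values of the other entries of $a^L$, the likelihood given $a^L$ is a $\lambda_L$-flat function of $a_j^L$.*

*Proof.* Let $I_l$ be the points of $T$ that agree with $j$ in directions $2,\dots,l$. Thus $I_1=T$ and $I_L=\{j\}$. We prove the following by induction on $l$.

> For any fixed values of $a^l$ outside $I_l$, the likelihood given $a^l$ is a positive mixture of products $\prod_{i\in I_l}f_i(a_i^l)$ of $\lambda_l$-flat functions.

Positive mixtures preserve flatness, so the case $l=L$ is the lemma.

*Base case.* Condition on $z^1$ outside $T$. Its law does not depend on $a_T^1$. With $G\sim N(0,\lambda_0I-\mathcal J_T)$, the remaining likelihood is proportional to
$$e^{\zeta'\cdot z_T-z_T^\top\mathcal J_Tz_T/2}=\mathbb E_G\prod_{i\in T}e^{(\zeta_i'+G_i)z_i-\lambda_0z_i^2/2}.$$
Apply Lemma E.1 to each factor, with $\Lambda=\lambda_0/2$.

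*Inductive step.* The set $I_{l-1}$ is the disjoint union of the direction-$l$ lines through the points of $I_l$. Condition on $z^l$ outside $I_l$ and on $g^l$ outside $I_{l-1}$. Their law does not depend on the entries of $a^l$ in $I_l$, and they determine $a^{l-1}$ outside $I_{l-1}$.

Take one product from the inductive hypothesis. Normalize its factors to lie in $[1-\lambda,1+\lambda]$, where $\lambda=\lambda_{l-1}\le1/2$. Averaging over the remaining entries of $g^l$ yields one factor for each $i\in I_l$. As a function of $x=z_i^l$, this factor is
$$F(x)=\prod_{e=1}^bF_e(w_e\pm x/\sqrt b),\qquad F_e(w)=1+\mathbb E\,\psi_e(w+\gamma_lg),\qquad|\psi_e|\le\lambda,$$
with fixed real numbers $w_e$ and real functions $\psi_e$.

Each $F_e$ is entire. For real $v$,
$$F_e(w+\mathrm i\gamma_lv)=1+e^{v^2/2}\,\mathbb E\big[\psi_e(w+\gamma_lg)e^{\mathrm ivg}\big].$$
If $|v|\le1$, the real part is within $2\lambda v^2$ of $F_e(w)$, and the imaginary part is at most $2\lambda|v|$ in size. Since $F_e(w)\ge1/2$, the modulus is at most $F_e(w)(1+8\lambda v^2)$.

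Multiplying the $b$ factors gives
$$|F(x+\mathrm iy)|\le F(x)\exp(8\lambda y^2/\gamma_l^2)\qquad\text{for }|y|\le\gamma_l\sqrt b .$$
By Lemma E.1, averaging $F$ over $z_i^l\sim\rho_{a_i^l}$ gives a $\lambda_l$-flat function of $a_i^l$. ∎

**Summing the influences.** Take $c_0=c_1/4$ and let $D$ be large, so that $c_1\sqrt b\ge2\log D$.

For a cell with $\lambda_0=2\nu$, we have $1/\lambda_0=(2/c_1)\log^{(L)}D$. Inductively,
$$1/\lambda_l\ge(\log^{(L-l)}D)^2\ge(2/c_1)\log^{(L-l)}D .$$
Hence $\lambda_L\le D^{-2}$.

For the other cells, (7) gives $1/\lambda_0\ge c\sqrt{\log^{(L)}D}$. This exceeds $(q/c_1)\log^{(L+1)}D$ for any fixed $q\ge2$ and large $D$. The same induction, with $\log D$ in place of $D$, gives $\lambda_L\le(\log D)^{-q}$. These cells contain only $CB\kappa/\nu=(\log D)^{O(1)}$ indices.

Write $\lambda(j)$ for the value of $\lambda_L$ in the cell of $j$. Choosing $q$ large shows that $\sum_j\lambda(j)\to0$, uniformly over transcripts.

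Let $f_s$ be the density of the transcript under the prior with parameter $s$. Let $f_s^{j,1}$ and $f_s^{j,0}$ be its conditional densities given $a_j^L=1/4$ and $a_j^L=0$. The density $f_s$ lies between these two, so Lemma E.2 gives
$$|\partial_sf_s|=\Big|\sum_j(f_s^{j,1}-f_s^{j,0})\Big|\le4f_s\sum_j\lambda(j).$$
Integrating over transcripts and over $s\in[1/4,3/4]$ shows that the total variation distance tends to zero. The budget $\nu D/\eta^2\ge cd/(\epsilon^2\log^{(L)}d)$ is therefore insufficient. ∎

## F. The proof of Theorem 5.3

Let $D=d-1$, and choose $\kappa D$ random triples in $[D]$, where $\kappa$ is a large constant. If $j$ triples sum to zero over $\mathbb F_2$, they cover at most $3j/2$ points. The expected number of such families is at most $(C\kappa\sqrt{j/D})^j$. We may therefore fix triples for which no nonempty family of at most $c_2D$ sums to zero, where $c_2=c_2(\kappa)>0$.

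Let $\eta=C\epsilon$ and $r=\lceil\eta^{-2}\rceil$. The units are $(e,\sigma,w)$, where $e$ is a triple, $\sigma\in\{\pm1\}^3$ and $w\in[r]$. The covariate vector equals $\sigma$ on $e$, equals $-2$ in coordinate $d$, and is zero elsewhere.

Set $Y(0)=0$ and $Y(1)=\sigma_1\sigma_2\sigma_3\,y_{e,w}$. Given signs $b_e$, the $y_{e,w}$ are independent signs with mean $\eta b_e$. Larger $n$ is handled as in Appendix E.2.

**Planted prior.** Let $b_e=\prod_{j\in e}x_j$ for a uniform $x\in\{\pm1\}^D$. The rule $\beta=(x,1)$ treats exactly the units with $\sigma=x_e$. Its welfare has mean $\eta/8$ and standard deviation at most $\eta/\sqrt{\kappa D}$. So $W^*\ge\eta/10$ with probability at least $0.95$.

**Null prior.** Let the $b_e$ be independent uniform signs. The averages $\bar y_e$ are then independent and symmetric, with $\mathbb E\bar y_e^2\le2\eta^2$.

We use the VC maximal inequality (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). For a set system of VC dimension at most $d$, fixed reals $v_e$ and independent uniform signs $s_e$,
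$$\mathbb E\sup_F\Big|\sum_{e\in F}s_ev_e\Big|\le C\Big(d\sum_ev_e^2\Big)^{1/2}.$$
Applying it for each $\sigma$ gives $\mathbb EW^*\le C\eta/\sqrt\kappa$. For large $\kappa$, $W^*\le\eta/50$ with probability at least $0.95$.

**Indistinguishability.** Under the null, the posterior of $b$ given any adaptive transcript is a product law, say with means $\lambda_e$. The likelihood ratio of the planted prior to the null is $\sum_F\prod_{e\in F}\lambda_e$, where $F$ ranges over the families that sum to zero. Its distance from 1 is at most
$$\sum_{j>c_2D}\frac{(\sum_e|\lambda_e|)^j}{j!}\le2^{-c_2D}e^{2\sum_e|\lambda_e|}.$$

Each observation carries at most $\eta^2$ nats about $b$. By Pinsker's inequality, $m$ observations give $\mathbb E\sum_e\lambda_e^2\le2\eta^2m$.

If $m\le cD/\eta^2$, the Markov and Cauchy–Schwarz inequalities give $\sum_e|\lambda_e|\le c_2D/10$ with null probability at least $0.95$. The total variation distance is then at most $0.05+o(1)$. A successful estimator would require at least $0.4$. ∎

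## G. The proof of Proposition 6.1

After drawing $S$, set $\varphi_i^l=0$ for every unit that conflicts with another unit of $S$, and never enroll it. The remaining units can be exposed simultaneously.

The expected fraction of units altered is at most $N\Delta/n\le c\epsilon^2$. Since $A$ is a contraction and the maps are bounded and Lipschitz, $\tilde\theta$ changes by at most $C\sqrt{N\Delta/n}$ in expectation. For a suitable constant in the hypothesis, this is at most $\epsilon/50$. Appendix D then applies to the modified maps.

For the converse, take $d$ disjoint cliques of size $1+\Delta$, with their indicators as covariates. Exposure 1 of unit $i$ treats $i$ and nobody else in its clique. Exposure 0 treats nobody in the clique. All outcomes other than $Y_i(1)$ are zero. Let $\theta$ be the average of $\min(1,|(Pt)_i|)$.

If the $Y_i(1)$ are independent uniform signs, then $\mathbb E\theta\le(1+\Delta)^{-1/2}$. If instead each clique shares one uniform sign, then $\theta=1$. One assignment reveals at most one $Y_i(1)$ per clique, so the data have the same law in both cases. ∎
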